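# Hierarchical Inference with Several Offload Queues: A 3/5 versus 2/3 Regret Dichotomy under Bounded Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Hierarchical Inference (HI), a device classifies each sample with a small local model and may offload it to a better remote one. It learns whether the local answer was wrong only after an offloaded sample has passed through a queue. We study a device with $K$ offload queues of size $B$, one per edge server. Arrivals, service and mismatch errors are arbitrary sequences fixed in advance. Regret over $T$ rounds is measured against the best of $N\ge2$ policies, each running its own queues. Join two servers by an edge if a task may be eligible for both, and suppose that a full buffer drains within $D\ge20B$ rounds. For every graph with at least one edge and fixed $K,B,N,D$, we determine the minimax regret up to logarithmic factors. It is $T^{3/5}$ if no server has two neighbors, and $T^{2/3}$ otherwise. In particular, the exponent for two identical servers is $3/5$. For five or more identical servers it is $2/3$, if drain times of order $KB\log T$ are allowed. The $T^{3/5}$ rate is attained by a new algorithm, Token-Hedge, which explores at rate $1/L$ while paying only $O(1/L^2)$ per round.**

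***Index Terms*—hierarchical inference, routing, finite buffers, policy regret, online rounding.**

## I. Introduction

An HI system uses a local Deep Learning (DL) model to decide which samples need a remote model. Nomula, Parag, Ganesh and Champati [1] made the offload queue part of this learning problem. In their model, the queue is both the resource to be rationed and the only channel through which feedback arrives. For one queue and stochastic inputs, they bound the backlog by about $V$ and come within $O(1/V)$ of the long-run error of the best fixed threshold. Their $O(T^{2/3})$ regret bound concerns a surrogate loss, in which each competing threshold is charged the learner's backlog.

A designer would like to know how many more errors the device makes than if the best policy had controlled the same buffers from the start. This is the policy regret. We ask how large it must be when the device also chooses among servers.

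Exploration changes the queues, so the problem resembles a bandit with switching costs, whose regret is about $T^{2/3}$. However, all servers return the same answer, and exploring only trades one offloaded task for another. This suggests a rate of $\sqrt T$. For two servers, we show that both guesses are wrong.

### A. Contributions

The results are for inputs fixed in advance, with the same buffer size $B$ for the learner and the reference policies. Let $G$ be the graph of servers that may share a task, and let $D$ bound the time needed to drain a buffer.

1) If no vertex of $G$ has two neighbors, Token-Hedge has regret $O(K(D^{1/5}\Lambda^{2/5}T^{3/5}+\sqrt{D\Lambda T}))$, where $\Lambda=\log N\log T$ (Theorem 1).
2) For $D\ge20B$ and large $T$, every learner has regret $\Omega((T/B)^{3/5})$, already with two identical servers and two policies (Theorem 3).
3) If some vertex has two neighbors, the lower bound rises to $\Omega((T/B)^{2/3}/\log T)$. The exponent is also $2/3$ for $K\ge5$ identical servers when $D$ is a large enough multiple of $KB\log T$ (Theorem 4). A standard batching method attains this exponent (Theorem 2).

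The bounds match in $T$ up to logarithms. They do not match in the other parameters.

### B. Related Work

Regret bounds for HI with abstract offloading costs appear in [2], [3], and a long-run cost constraint is treated in [4]. Zhang et al. [5] allow several destinations, with stochastic arrivals and virtual queues. Lykouris and Weng [6] and Saketos et al. [7] learn from feedback delayed by a physical queue. In particular, [7] obtains the rate $\tilde\Theta(\sqrt T)$ against the optimal policy for one finite queue with i.i.d. inputs. These works do not cover routing among finite buffers under arbitrary inputs.

Policy regret and batching are studied in [8], and buffering problems with full feedback in [9]. For our problem, batching EXP4 [10] gives $T^{2/3}$, and we know of no earlier method that does better. That exponent is optimal for bandits with switching costs [11], where the logarithmic factor was recently settled [12]. The exponent $3/5$ does not occur in finite partial-monitoring games [13].

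We borrow several ideas. Lemma 2 adapts to queues the flow-based online apportionment of Cembrano, Correa, Griesbach and Verdugo [14], which exists exactly when there are at most three parties. Our parties are the two servers and the local model. Our tokens play the role of alternating paths in matchings, and the three-server construction is related to known obstructions to online rounding [15]. Hiding a small gap behind a random offset comes from [16], [11]. The new ingredients are the exploration scheme, its analysis, and the queueing constructions behind the lower bounds.

*Notation:* We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, $1_S$ for the indicator vector of $S$, and $|x|$ for the sum of the entries of $x\ge0$. Operations on vectors are coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. System Model

### A. Tasks, Service and Queue Evolution

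Let $G$ be a graph on the servers $[K]$. In round $t$, the device sees the features of a task, including its local confidence value, and the set $S_t$ of servers eligible to process it. The set $S_t$ is a clique of $G$, and $S_t=\emptyset$ means that no task arrives. The servers are *identical* if $S_t\in\{\emptyset,[K]\}$ for all $t$.

The device picks $A_t\in\{0\}\cup\{e_j:j\in S_t\}$ subject to $Q_{t-1}+A_t\le B$, where $A_t=0$ keeps the local inference. It then sees the offered service $C_t\in\{0,1\}^K$, and
$$Q_t=(Q_{t-1}+A_t-C_t)^+,\qquad Q_0=0.$$
A slot of [1], with several arrivals and services, corresponds to several rounds.

The mismatch indicator $\Phi_t\in\{0,1\}$ equals one if the local and remote inferences differ. Queues are first-come, first-served, and $\Phi_t$ is revealed only when task $t$ is served. The mismatch error is $\sum_t\Phi_t(1-|A_t|)$, so minimizing it amounts to maximizing the *gain* $\sum_t\Phi_t|A_t|$.

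**Definition 1.** The service is *$D$-regular* if each server is offered at least $B$ services in any $D$ consecutive rounds.

In that case $D\ge B$, feedback returns within $D$ rounds, and a queue that receives nothing for $D$ rounds is empty.

### B. Problem Formulation

A *reference policy* $\pi$ is a deterministic rule that sees the features, eligible sets and past service, but not the mismatches. It runs its own queues $Q^\pi$ under the same buffer constraint. The device can therefore simulate its actions $A^\pi_t$.

**Definition 2.** For a class $\Pi$ of $N\ge2$ reference policies and an input fixed in advance, the regret over $T\ge2$ rounds is
$$R_T\triangleq\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\Phi_t\big(|A_t^\pi|-|A_t|\big).$$
The minimax regret $R_T^*$ is the supremum over classes of at most $N$ policies of the infimum over learners of the supremum of $R_T$ over $D$-regular inputs.

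*Remark 1.* For two identical servers and a finite set $\mathcal Z$ of confidence values, $\Pi$ may contain every rule that picks a threshold and a server as a function of both queue lengths. Then $\log N=O(B^2\log(2|\mathcal Z|))$.

## III. Fluid Analysis and Problem Reformulation

### A. The Fluid Queue

Let $w_t$ be a strictly positive distribution on $\Pi$. The fluid queue follows the average action of the policies as far as the buffers permit. With $f_0=0$, set
$$m_t=\sum_\pi w_t(\pi)A_t^\pi,\quad p_t=\min\{m_t,B-f_{t-1}\},\quad f_t=(f_{t-1}+p_t-C_t)^+,\quad \rho_t=|p_t|.$$

**Lemma 1.** *We have $\sum_t(|m_t|-\rho_t)\le KB\sum_t\mathrm{TV}(w_t,w_{t+1})$, where $\mathrm{TV}$ is the total variation distance.*

*Proof:* Fix a server and omit its index. Let $q=\sum_\pi w_t(\pi)Q^\pi_{t-1}$ and $X_t=(f_{t-1}-q)^+$. Since $q+m_t\le B$, the clipped amount $m_t-p_t$ is at most $X_t$. Jensen's inequality gives $\sum_\pi w_t(\pi)Q_t^\pi\ge(q+m_t-C_t)^+$. Hence $f_t$ exceeds this average by at most $X_t-(m_t-p_t)$, and
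$$X_{t+1}\le X_t-(m_t-p_t)+B\,\mathrm{TV}(w_t,w_{t+1}).$$
Sum over rounds and servers, using $X_1=0$. ∎

Let $\alpha_t(\pi)=p_{t,j}/m_{t,j}$ if $A_t^\pi=e_j$, and $\alpha_t(\pi)=0$ if $A^\pi_t=0$. Then $0\le\alpha_t\le1$ and $\langle w_t,\alpha_t\rangle=\rho_t$. Define the loss
$$\ell_t(\pi)\triangleq1-|A_t^\pi|+\alpha_t(\pi)(1-\Phi_t).$$
It satisfies $0\le\ell_t(\pi)\le1-\Phi_t|A^\pi_t|$, and therefore
$$\Phi_t(|A_t^\pi|-\rho_t)\le\langle w_t,\ell_t\rangle-\ell_t(\pi)+|m_t|-\rho_t.\tag{1}$$

### B. Lossless Rounding for a Pair of Servers

For $f\in\mathbb R^2$, let
$$\mathcal V(f)=\{z\in\mathbb Z^2:\ |z_1-f_1|<1,\ |z_2-f_2|<1,\ |z_1+z_2-f_1-f_2|<1\}.$$
The lines on which $x_1$, $x_2$ or $x_1+x_2$ is an integer triangulate the plane, and $\mathcal V(f)$ is the vertex set of the smallest cell containing $f$. It thus has at most three points and carries a unique distribution $\beta_f$ with mean $f$.

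**Lemma 2.** *Let $f,p\in\mathbb R_+^2$ with $|p|\le1$. There are random vectors $Z\sim\beta_f$ and $A\in\{0,e_1,e_2\}$ with $\mathbb EA=p$ and $Z+A\sim\beta_{f+p}$. Moreover, $(Z-C)^+\sim\beta_{(f-C)^+}$ for every $C\in\{0,1\}^2$.*

*Proof:* Consider the array with rows $(f_1,f_2,-f_1-f_2)$ and $(p_1,p_2,1-|p|)$. By integrality of network flows, it is the mean of a random integer array in which every entry, row sum and column sum is the original value rounded up or down. Read $Z$ and $A$ from the first two entries of the two rows. Then $Z\in\mathcal V(f)$, $A\in\{0,e_1,e_2\}$ and $Z+A\in\mathcal V(f+p)$, and the means determine the distributions.

For service, treat one coordinate $j$ with $C_j=1$ at a time. If $f_j\ge1$, both $f$ and $Z$ are translated by $-e_j$. If $f_j<1$, both have coordinate $j$ set to zero. In either case the new $Z$ lies in the new $\mathcal V(f)$ and has the new mean. ∎

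Fix one such joint law for each $(f,p)$. Along a given fluid path, the *rounding chain* starts from $Z_0\sim\beta_{f_0}$, draws $A_t$ from its conditional law given $Z_{t-1}$, and applies the queue recursion. It has $Z_t\sim\beta_{f_t}$ and $\mathbb EA_t=p_t$, and it respects eligibility and the buffers.

*Remark 2.* Rounding alone does not solve the problem. The tasks that the chain observes are correlated with its later states. If these observations influence $w_t$, the state need not have law $\beta_{f_t}$ given the fluid path. We need observations that are independent of the state they leave behind.

## IV. Token-Hedge

Assume that the service is $D$-regular and that no vertex of $G$ has two neighbors. After giving each isolated server a partner that is never eligible, the servers form at most $K$ pairs, and each $S_t$ lies within one pair.

We first consider one pair during a block of $L\ge\max\{D,2\}$ rounds, numbered $1,\dots,L$. Its fluid path is deterministic and is revealed online. Here $p_t$ and $\rho_t$ refer to this pair only.

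### A. Tokens

Run two independent rounding chains $a$ and $b$. Their difference $d=Z^b-Z^a$, both before and after service, lies in $\{0,\pm e_1,\pm e_2,\pm(e_1-e_2)\}$. Place a signed *token* on each nonzero coordinate of $d$. Call a round *split* if exactly one chain offloads. Tokens can change only as follows.

- In a split round, one token is born or dies.
- If the chains offload to different servers, $d$ changes by $\pm(e_1-e_2)$. Then either two tokens are born from $d=0$, or a lone token moves to the other queue with its sign, or two tokens die together. We call the last event a *collision*.
- Service may kill tokens, but never creates one.

A token is *regular* if it is born in a split round. To *follow* it means to copy $b$ when the two actions create, move or kill that token, and to copy $a$ otherwise.

**Lemma 3.** *Start from $Z_0^a$ and follow a regular token. Until it collides, the resulting state equals $Z^b$ in the token's coordinate and $Z^a$ in the other, and equals $Z^a$ when the token is not alive. This trajectory is feasible, and in at most one round it offloads while $a$ does not.*

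*Proof:* The claimed state is $Z^a+d_je_j$ when the token is at $j$. When the actions create, move or singly kill the token, the second term changes by $A_t^b-A_t^a$. Other actions leave it unchanged. Each coordinate agrees with one of the chains, so service acts on it correctly and it never exceeds $B$. Finally, a token keeps its sign. If its birth and death are both split rounds, different chains therefore offload in them. ∎

Call $t$ a *meeting round* if $Z^a_t=Z^b_t$. Cutting the block after each meeting round divides it into *episodes*. Each token lives within one episode. An episode has at most two tokens that are not regular, since these are present at the start of the block or are born together from $d=0$.

**Definition 3.** Let $\lambda_t=1/\rho_t$ when $\rho_t>0$. The *clock* $H_t$ is the sum of $\lambda_s$ over the split rounds $s\le t$ in the episode of $t$. A regular token born in round $t$ has *weight* $H_t$. Other tokens have weight zero.

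### B. Probing a Block

The device copies chain $a$ except where Algorithm 1 says otherwise. To *idle* is to offload nothing to this pair. The chains are simulated and are unaffected by what the device does.

**Algorithm 1** Probe

1. Choose one of three modes, independently of the chains.
   - *Forced*, with probability $1/L$. Draw $t\in[L]$ uniformly, and idle in the $D$ rounds before and the $D$ rounds after $t$. If $\rho_t>0$, offload task $t$ and make it the candidate.
   - *Passive*, with probability $(1-1/L)/2$. Draw $t\in[L]$ uniformly. It is the candidate if $a$ offloads it.
   - *Token*, with probability $(1-1/L)/2$. Draw $\xi\in[0,1]$ uniformly. As regular tokens are born, give them consecutive subintervals of $[0,1]$, of length $\min\{h,L\}/L^2$ for weight $h$. Follow the token whose interval contains $\xi$, if any. The candidate is the task, if any, that the device offloads and $a$ does not. If the token collides or outlives the block, idle for $D$ rounds from that point.
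2. At the end of the block, compute from the fluid path
$$\nu_t(z)=\mathbb P(\text{the candidate is }t\mid Z^a_L=z),\qquad r_t=\min_{z\in\mathcal V(f_L)}\nu_t(z).$$
3. If the candidate is $t$, return the sample $\tau=t$ with probability $r_t/\nu_t(Z^a_L)$. In all other cases, return no sample.

There are at most $L$ regular tokens, so the intervals fit. By Step 3,
$$\mathbb P(\tau=t\mid Z_L^a=z)=r_t\quad\text{for all }t,z.\tag{2}$$
Thus the outcome of the probe is independent of the final state of $a$.

### C. The Full Algorithm

**Algorithm 2** Token-Hedge

1. In advance, draw independent $J_1,J_2,\dots$ with $\mathbb P(J_k=j)=2^{-j}$ for $j\ge1$. Also draw the modes and target rounds of all probes. Epoch $k$ consists of $J_k+1$ blocks.
2. During epoch $k$, run the fluid queue with fixed weights $w^k$, where $w^1$ is uniform. Each pair has its own chain $a$, which continues across epochs.
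3. In block $J_k$, each pair runs Algorithm 1 with a fresh chain $b$.
4. At the end of the epoch, set $w^{k+1}(\pi)\propto w^k(\pi)e^{-\eta\hat\ell_k(\pi)}$, where
$$\hat\ell_k(\pi)=\kappa_{J_k}\Big[\sum_{t\in\text{block }J_k}(1-|A_t^\pi|)+\sum_{\text{samples }\tau}\frac{\alpha_\tau(\pi)(1-\Phi_\tau)}{r_\tau}\Big],\tag{3}$$
with $\kappa_1=2$ and $\kappa_j=4$ for $j\ge2$.

*Remark 3.* Probed blocks are never adjacent and $L\ge D$. Hence the idling of one probe does not reach another, and all sampled mismatches return before the update. The physical queues never exceed the trajectory being copied, because the queue recursion is monotone and $D$ idle rounds empty them. All actions are therefore feasible.

## V. Performance Analysis

### A. Cost and Variance of a Probe

**Lemma 4.** *Compared with copying $a$, a probe loses at most $6D/L$ in expected gain.*

*Proof:* The forced mode contributes at most $2D/L$, and the passive mode nothing.

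Apart from idling, following a token changes the gain by the sum of $\Phi_t(|A_t^b|-|A^a_t|)$ over the split rounds in which it is born or dies. Exchanging $a$ and $b$ negates this sum and preserves the tokens, their weights and the joint law of the chains. The expected change is therefore zero.

In each episode, at most two tokens collide or outlive the block, and their weights are at most the final clock value of the episode. Round $t$ is split with probability $2\rho_t(1-\rho_t)$. So the probability of following such a token is at most
$$\frac2{L^2}\,\mathbb E\sum_{t\text{ split}}\lambda_t\le\frac4L.$$
The resulting idling costs at most $D$. ∎

**Lemma 5.** *We have $\sum_{t:\rho_t>0}\rho_t/r_t=O(L^2\log L)$.*

*Proof:* Only rounds with $\rho_t>0$ are considered. Since $|\mathcal V(f_L)|\le3$, it suffices to bound $\sum_t\rho_t/\nu_t(z)$ for one $z$. Write $\mathbb P_z$ and $\mathbb E_z$ for conditioning on $Z_L^a=z$. Let $I_t=|A_t^b|$. As $b$ is independent of $a$, we have $\mathbb E_z[I_t\lambda_t]=1$.

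Let $M_t$ be the event that $\{t,\dots,L\}$ contains a meeting round. On $M_t$, exchange the two trajectories up to the first such round. By the Markov property, this involution preserves probability, and it leaves $Z_L^a$ unchanged. Hence
$$\mathbb P_z(a\text{ offloads }t)\ge\mathbb P_z(I_t=1,\ M_t)+\mathbb P_z(I_t=1,\ a\text{ offloads }t,\ M_t^c).$$

In a split round $t$, let $h_t$ be the weight of the token that the actions create or kill. Put $Y_t=\min\{h_t+\lambda_t,L\}$ if $t$ is split and $M_t$ fails, and $Y_t=L$ otherwise. Adding the three modes gives
$$\nu_t(z)\ge\frac{\mathbb E_z[I_t\lambda_t]}{L^2}+\frac{\mathbb P_z(a\text{ offloads }t)}{4L}+\frac{\mathbb E_z[I_t\mathbf 1_{\{t\text{ split}\}}\min\{h_t,L\}]}{4L^2}\ge\frac{\mathbb E_z[I_tY_t]}{4L^2}.$$
By Cauchy–Schwarz, $\rho_t^2\le\mathbb E_z[I_tY_t]\,\mathbb E_z[I_t/Y_t]$. Consequently,
$$\sum_t\frac{\rho_t}{\nu_t(z)}\le4L^2\,\mathbb E_z\sum_t\frac{I_t\lambda_t}{Y_t}\le4L^2\Big(1+\mathbb E_z\sum_{t\in\mathcal R}\frac{\lambda_t}{h_t+\lambda_t}\Big),$$
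where $\mathcal R$ is the set of split rounds of the last episode with $h_t+\lambda_t<L$. We bound the last sum on every sample path.

First take the rounds with $H_t\le2(h_t+\lambda_t)$. They have $H_t<2L$, and each contributes at most $2\lambda_t/H_t$. The clock has increments $\lambda_t\ge1$, so their total is at most $2(1+\ln2L)$.

Each remaining round contributes at most one. It is the death of a token, because $h_t=H_t$ at a birth. At most two of these tokens are not regular. For a regular one, $1\le h_t<L$ and $H_t>2h_t$. Choose $2^i\in(h_t,2h_t]$, so that $1\le i\le\log_22L$. The token is alive at the start of the round in which the clock of this episode first reaches $2^i$. At most two tokens are alive at once, so at most $2+2\log_22L$ rounds remain in all. ∎

### B. Regret of Token-Hedge

We use the standard bound for exponential weights [17]. For nonnegative losses $\hat\ell_k$ and every $\pi$,
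$$\sum_k\big(\langle w^k,\hat\ell_k\rangle-\hat\ell_k(\pi)\big)\le\frac{\log N}\eta+\frac\eta2\sum_k\langle w^k,\hat\ell_k^{\,2}\rangle.\tag{4}$$

**Theorem 1.** *Suppose that no vertex of $G$ has two neighbors and that the service is $D$-regular. Let $\Lambda=\log N\log T$. With suitable $L$ and $\eta$, Token-Hedge satisfies*
$$R_T=O\big(KD^{1/5}\Lambda^{2/5}T^{3/5}+K\sqrt{D\Lambda T}\big).$$

*Proof:* Take $L=\max\{D,2,\lceil(D^2T/\Lambda)^{1/5}\rceil\}$. If $L>T$, the bound is trivial. Otherwise, run $\lceil T/2L\rceil\le T/L$ epochs, padding the input with rounds that have full service and no task.

Let $\mathcal F_k$ be generated by the lengths and samples of the epochs before $k$. It determines the start of epoch $k$, the weights $w^k$, and the whole future fluid path under these weights.

We claim that, given $\mathcal F_k$, the chains $a$ start the epoch in independent states with the laws $\beta_f$. This holds for $k=1$. Assume it for $k$ and condition also on $J_k$. The pairs then evolve independently. By (2), each chain ends the probed block in a state independent of its sample. In the last block it uses fresh randomness along a fluid path that does not depend on the samples. This proves the claim for $k+1$.

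Thus Lemmas 4 and 5 apply to every probe, conditionally on $\mathcal F_k$ and $J_k$. In particular, the expected gain of the device is at least
$$\mathbb E\sum_t\Phi_t\rho_t-6KDT/L^2.$$

Given $\mathcal F_k$ and $J_k=j$, the bracket in (3) has mean $\sum_{t\in\text{block }j}\ell_t(\pi)$. Also, $\kappa_j\mathbb P(J_k=j)=\mathbb P(J_k+1\ge j)$ is the probability that the epoch has a $j$th block. Therefore
$$\mathbb E[\hat\ell_k(\pi)\mid\mathcal F_k]=\mathbb E\Big[\sum_{t\in\text{epoch }k}\ell_t(\pi)\,\Big|\,\mathcal F_k\Big]\le3L.$$
The bracket consists of one term bounded by $L$ and at most $K$ sample terms. Since $\langle w^k,\alpha_t^2\rangle\le\rho_t$, Lemma 5 gives $\mathbb E\langle w^k,\hat\ell_k^{\,2}\rangle=O(K^2L^2\log L)$.

Next, $w^{k+1}\ge w^ke^{-\eta\hat\ell_k}$ implies $\mathrm{TV}(w^k,w^{k+1})\le\eta\langle w^k,\hat\ell_k\rangle$. By Lemma 1, the expected total clipping is at most $3\eta KBT$. Combining these bounds with (1), (4) and $B\le L$ yields
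$$R_T\le\frac{\log N}\eta+O(\eta K^2LT\log T)+\frac{6KDT}{L^2}.$$
The best $\eta$ gives $O(K\sqrt{L\Lambda T}+KDT/L^2)$. Substituting $L$ completes the proof. ∎

### C. Regret for General Graphs

**Theorem 2.** *For every $G$, and without any assumption on the service, there is a learner with $R_T=O((KB\log N)^{1/3}T^{2/3})$.*

*Proof:* In each block of $L$ rounds, draw a policy from the current exponential weights and copy it, keeping a task local if its queue is full. Each such task reduces $|(Q-Q^\pi)^+|$ by one, and this quantity never grows within the block. So at most $KB$ offloads are skipped. At most $KB$ more are unserved when the block ends.

Let $O_t$ indicate that task $t$ is offloaded and served within the block. Use the estimate
$$\hat\ell(\pi)=\sum_t\Big(1-|A_t^\pi|+\frac{|A_t^\pi|(1-\Phi_t)O_t}{|m_t|}\Big),$$
with $0/0=0$. Given the past, $\mathbb EO_t\le|m_t|$ and $\sum_t(|m_t|-\mathbb EO_t)\le2KB$. Hence $\mathbb E\hat\ell(\pi)$ is at most $L$ minus the gain of $\pi$, while $\mathbb E\langle w,\hat\ell\rangle$ is at least $L-2KB$ minus the expected gain of the device. Cauchy–Schwarz gives $\mathbb E\langle w,\hat\ell^{\,2}\rangle\le2L^2$. By (4), $R_T=O(\sqrt{LT\log N}+KBT/L)$. Take $L$ of order $(K^2B^2T/\log N)^{1/3}$. If this is outside $[1,T]$, the claim is trivial. ∎

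## VI. Lower Bounds

We construct random inputs with two reference policies, now called $a$ and $b$. The features announce the role of each task and the two policies' actions. Mismatches are independent Bernoulli variables given their means. By averaging, a lower bound on expected regret holds for some fixed input. Servers not used by a construction are never eligible and always served. Rounds after the construction have full service and no task.

We describe a state by its vector $x=B-Q$ of *free places*, and say that an offloaded task is *taken*. A task of mean $1$ is *mandatory*. A service offered to an empty queue of the construction is *wasted*. On any interval,
$$\#\text{taken}=\#\text{offered services}-\#\text{wasted services}+\text{increase in }|Q|.\tag{5}$$

**Definition 4.** To *renew* a set $S$ of servers is to serve all of them for $B$ rounds without arrivals, and then to present $|S|(B-1)$ mandatory tasks. Both policies send $B-1$ of these tasks to each server in $S$.

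A renewal wastes $\sum_{j\in S}x_j$ services. The servers of a construction receive service only where stated.

### A. Two Servers

In this construction, a look at the other policy's tasks costs about $\delta$, and a free change of policy comes about once every $1/\delta$ steps.

**Theorem 3.** *Suppose that $G$ has an edge and $D\ge20B$. For all $T$ large enough in terms of $B$, we have $R_T^*=\Omega((T/B)^{3/5})$. The bound holds for two identical servers.*

*Proof:* Use two adjacent servers, and make every task eligible for both. Set $\delta=(18B/T)^{1/5}$ and $\epsilon=\delta^2/5$. Let $\psi(y)=\frac14+\frac1{64}\max\{-1,\min\{y,1\}\}$, and fix an unknown sign $\sigma$.

*Construction.* The input has $n=\lfloor\delta^{-4}\rfloor$ independent segments, each starting with empty queues. A segment has a hidden variable $W\sim\mathcal N(0,1)$, which determines
$$\mu_u=\psi(W-\sigma\epsilon),\qquad\mu_v=\psi(W+\sigma\epsilon).$$
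Define its *price* $P$ by
$$\delta\big(\tfrac12-P\big)+(1-\delta)^2(P-\mu_v)=(1-\delta)(P-\mu_u).\tag{6}$$
Let $P_0$ be the solution for $\mu_u=\mu_v=\frac14$. Since $|\mu_u-\mu_v|\le\delta^2$, we have $P=\frac14+\frac12\mu_v+O(\delta)$. Thus $P\in[0.36,0.39]$ for small $\delta$.

Call one queue *old* and the other *fresh*. The *opening* of a segment consists of $2B-1$ mandatory tasks, an *entry task* of mean $P_0$, and a renewal of the fresh queue. Both policies put $B$ of the first tasks in the fresh queue and $B-1$ in the old one. Only $a$ takes the entry task. The following cycle then repeats.

1. With probability $\delta$, present two tasks of mean $\frac12$ and stop. Policy $a$ takes one and $b$ takes both.
2. Present a task $u$ of mean $\mu_u$. Only $b$ takes it, in the fresh queue.
3. With probability $\delta$, present one task of mean $\frac12$, which both policies take, and stop.
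4. Present a task $v$ of mean $\mu_v$. Only $a$ takes it, in the fresh queue. Renew the fresh queue.
5. Present a task of mean $\frac12$, which $a$ sends to the fresh queue and $b$ to the old one. Renew the old queue, and exchange the names of the queues.

On stopping, both queues are served for $B$ rounds and the segment ends. Policy $a$ starts every cycle with one free place and $b$ with two. Neither wastes service. An opening has at most $4B$ rounds. A cycle has at most $5B$ rounds and serves both queues $B$ times, so the service is $20B$-regular.

*Charges.* Charge a policy or learner as follows:

- $y-P$ for declining a task of mean $y\in\{\frac12,1\}$;
- $P-y$ for taking any other task, of mean $y$;
- $P$ for wasting a service.

By (5), the total charge in a segment plus the sum of the means of the tasks taken does not depend on the decisions. Regret is therefore a difference of expected charges. Every charge, except that for the entry task, is at least $\frac1{12}$.

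Condition on $\sigma$ and $W$, and write $h=\frac12-P$, $c_u=P-\mu_u$ and $c_v=P-\mu_v$. The two sides of (6) are the expected charges of $a$ and $b$ in a cycle, which are thus equal.

For any learner, the fresh queue has a free place at the start of a cycle. A cycle that reaches Step 5 therefore contains a charge for $u$, for $v$, or for waste. Call such a cycle *faulty* if it contains more than one charge. Call an opening faulty if it contains a charge other than for the entry task. Say that the learner *deviates* if it takes $u$ in a cycle begun with $|x|=1$, or declines $u$ in a cycle begun with $|x|\ge2$.

Step 1 costs at least $\delta h$ in expectation if $|x|=1$. Given that Step 2 is reached, the remaining expected charge in the cycle is at least:

| Free places | Takes $u$ | Declines $u$ |
|---|---|---|
| one | $c_u+\delta h$ | $(1-\delta)c_v$ |
| two or more | $c_u$ | $\delta P+(1-\delta)c_v$ |

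A fault adds at least $\frac1{12}$ to the charges counted here. By (6), $c_u=(1-\delta)c_v+\delta h/(1-\delta)$. So the bound without a deviation equals the expected charge of the policies, and a deviation adds at least $\delta/12$.

The entry decision is made before anything depends on $W$. Let $m=\mathbb E\psi(W+\epsilon)-\frac14=\Omega(\epsilon)$. By symmetry, $\mathbb E\mu_v=\frac14+\sigma m$ and $\mathbb E\mu_u=\frac14-\sigma m$. Then (6) gives
$$\mathbb EP-P_0=-\sigma\Delta,\qquad\Delta=m(1-\delta)/\delta=\Omega(\delta).$$
Hence $a$ is the better policy if $\sigma=1$, and $b$ is better if $\sigma=-1$. Let $n_{\rm wrong}$ count the entry decisions that differ from those of the better policy. The regret against it satisfies
$$R_\sigma\ge\Delta\,\mathbb E_\sigma n_{\rm wrong}+\frac\delta{12}\mathbb E_\sigma n_{\rm dev}+\frac1{12}\mathbb E_\sigma n_{\rm fault}.$$

*Information.* A *cross observation* is a task $u$ taken in a segment whose entry task was taken, or a task $v$ taken in a segment whose entry task was declined. Let $X$ be their number.

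Until the first fault of a segment, (5) shows that cycles begin with $|x|=1$ if the entry task was taken, and with $|x|=2$ otherwise. Each cross observation before the first faulty cycle or opening thus requires a deviation. From that fault on, the expected number of cycles is at most $2/\delta$. Hence $\mathbb EX\le\mathbb En_{\rm dev}+(2/\delta)\mathbb En_{\rm fault}$, and
$$R_\sigma\ge\Delta\,\mathbb E_\sigma n_{\rm wrong}+\frac\delta{24}\mathbb E_\sigma X.\tag{7}$$

Enlarge the learner's record by revealing the mismatches of taken tasks at once. After each entry decision, also reveal $W+\sigma\epsilon$ if the entry task was taken, and $W-\sigma\epsilon$ otherwise. This number contributes $2\epsilon^2$ to the Kullback–Leibler divergence between $\sigma=1$ and $\sigma=-1$. Given it, only cross observations depend on $\sigma$. Their two possible means lie in $[\frac{15}{64},\frac{17}{64}]$ and differ by at most $\epsilon/16$, so each contributes at most $\epsilon^2$. By the chain rule, the total divergence is at most $\epsilon^2(2n+\mathbb E_1X)$.

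If $\mathbb E_1X\ge\delta^{-4}$, then (7) gives $R_1=\Omega(\delta^{-3})$. Otherwise the divergence is below $\frac18$, and Pinsker's inequality bounds the total variation distance by $\frac14$. Then $\mathbb E_1n_{\rm wrong}+\mathbb E_{-1}n_{\rm wrong}\ge3n/4$, and (7) gives $\max_\sigma R_\sigma=\Omega(\delta^{-3})$.

*Horizon.* The total number $M$ of cycles is a sum of $n$ independent geometric variables. It has mean at most $\delta^{-5}$ and variance at most $\delta^{-6}$. The input has at most $9BM$ rounds, while $T=18B\delta^{-5}$. Since $(y-s)^+\le y^2/4s$ for $s>0$, the expected number of rounds after $T$ is $O(B/\delta)$. Let the learner decline all tasks in those rounds. Cutting the input at $T$ then reduces its expected regret by $O(B/\delta)$, which is negligible against $\delta^{-3}$ for large $T$. ∎

### B. Three or More Servers

The tasks in Steps 1 and 3 above punish exploration, but they also bring $a$ and $b$ to the same state. With more servers, we can punish exploration while keeping the policies apart.

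Consider an input made of an opening followed by random *moves*. Its tasks are mandatory or *optional*, and optional tasks have mean $\frac12$. A *violation* is a declined mandatory task or a wasted service.

**Definition 5.** The construction is *rigid* with constant $c\in(0,1]$ if the following hold.

- (R1) Policies $a$ and $b$ commit no violation, and have different states between moves.
- (R2) A learner that starts a move in neither of their states commits a violation in that move or the next, with conditional probability at least $c$.
- (R3) Suppose that a learner starts a move in the state of $\chi\in\{a,b\}$, commits no violation, and ends in the state of $a$ or $b$. Then it takes the same optional tasks as $\chi$ and ends in the state of $\chi$.
- (R4) Move $2i$ has at most one *marked* optional task, taken by exactly one policy, its *owner*. Given the past before move $2i-1$, each policy owns such a task with probability $\frac14$.

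We use the following theorem of Dekel, Ding, Koren and Peres [11]. For every randomized two-armed bandit algorithm and every $n\ge6$, there is a fixed sequence of gains $g_1,\dots,g_n\in[0,1]^2$ on which its expected regret, including a unit cost per switch, is $\Omega(n^{2/3}/\log n)$.

**Lemma 6.** *For a rigid construction with $2n\ge12$ moves and any learner, the means of the marked tasks can be chosen so that the expected regret is $\Omega(cn^{2/3}/\log n)-O(KB)$.*

*Proof:* Let $\gamma=c/20$. Given gains $g_i(a),g_i(b)\in[0,1]$, give the marked task of move $2i$ the mean $\frac12+\gamma g_i(\text{owner})$.

Call a move *clean* if the learner starts and ends it in a policy's state and commits no violation. Let $n_{\rm v}$ and $n_{\rm u}$ be the expected numbers of violations and of unclean moves. By (R2), the expected number of move boundaries at which the learner is in neither state is at most $2n_{\rm v}/c+2$. Hence $n_{\rm u}\le5n_{\rm v}/c+4$.

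Let $\chi_i$ be the policy whose state the learner has at the start of move $2i-1$, with $\chi_i=a$ if there is none. Build a bandit algorithm that simulates the input and the learner. In its round $i$, it pulls the owner's arm if the learner takes a marked task, and uses the observed gain to generate that task's mismatch. Otherwise it pulls $\chi_i$.

If moves $2i-1$ and $2i$ are clean, (R3) shows that it pulls $\chi_i$ and that $\chi_{i+1}=\chi_i$. In expectation, it therefore makes at most $2n_{\rm u}+1$ switches and differs from $\chi_i$ at most $n_{\rm u}$ times. Choose $g$ by [11], and let $R$ be its regret and $\chi^*$ the best arm. Then
$$\mathbb E\sum_i\big(g_i(\chi^*)-g_i(\chi_i)\big)\ge R-3n_{\rm u}-1.$$

Without the terms in $\gamma$, the mean gain is half the number of tasks taken plus half the number of mandatory tasks taken. By (5), the learner trails $\chi^*$ in this part by at least $(n_{\rm v}-KB)/2$. By (R4), the terms in $\gamma$ give $\chi^*$ an expected $\frac\gamma4\sum_ig_i(\chi^*)$. They give the learner at most $\frac\gamma4\mathbb E\sum_ig_i(\chi_i)+\gamma n_{\rm u}$. The regret is thus at least
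$$\frac\gamma4(R-1)+\frac{n_{\rm v}-KB}2-2\gamma n_{\rm u}\ge\frac{cR}{80}-O(KB).\qquad∎$$

**Theorem 4.** *The following hold for all $T$ large enough in terms of $K$ and $B$.*

*(a) If some vertex of $G$ has two neighbors and $D\ge20B$, then $R_T^*=\Omega((T/B)^{2/3}/\log T)$.*

*(b) For $K\ge5$ identical servers and $D\ge c_0KB\log T$, where $c_0$ is an absolute constant, $R_T^*=\Omega((T/KB)^{2/3}/\log T)$.*

*Proof of (a):* Let server 3 be adjacent to servers 1 and 2. The opening presents, for each of the three servers, $B-1$ mandatory tasks and one optional task eligible only there. Policy $a$ takes the optional tasks at 1 and 2, and $b$ takes the one at 3. Their vectors of free places are then $(0,0,1)$ and $(1,1,0)$.

A *reset at $k\in\{1,2\}$* renews $\{k,3\}$, with $B-1$ of its tasks eligible only at each server. It then presents a mandatory task eligible at $\{k,3\}$, which $a$ sends to $k$ and $b$ sends to 3. A move picks $k$ uniformly, sets $k'=3-k$, and has two halves.

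1. With probability $\frac12$, present a mandatory task eligible at $\{k,3\}$. Otherwise, present one optional task eligible only at $k$ and one eligible only at 3. Then reset at $k$.
2. Present a mandatory task eligible at $\{k',3\}$, and reset at $k'$.

Before each reset, each policy takes the task that fits its free place. This gives (R1). Marking one of the two optional tasks at random gives (R4).

The two policy states are the only nonnegative integer solutions of $x_1+x_3=x_2+x_3=1$. Suppose that $x_k+x_3\ne1$ when a mandatory task eligible at $\{k,3\}$ precedes a reset at $k$. Then the task is declined or a service is wasted. This proves (R2) with $c=\frac14$.

For (R3), avoiding waste forces the learner to take exactly the optional tasks that $\chi$ takes. After the first half, $x_k+x_3=1$ and $x_{k'}$ is unchanged. Passing the second half requires $x_{k'}+x_3=1$, so the state between the halves is that of $\chi$. The second half leaves $x_k$ unchanged, which identifies the final state.

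A move has at most $7B$ rounds and renews all three servers, so the service is $20B$-regular. Apply Lemma 6 with $n$ of order $T/B$.

*Proof of (b):* Between moves, $[5]$ is partitioned into sets $U$ and $V$ of sizes 2 and 3. One policy is *poor* and has $x=1_U$. The other is *rich* and has $x=1_V$. An opening of $KB-3$ mandatory tasks and one optional task, taken only by $a$, produces such states. The moves are as follows, with $i\in U$ and $j\in V$ chosen uniformly.

| Move | Probability | Content |
|---|---|---|
| Swap | $1/2$ | one optional task; renew $\{j\}$; one optional task |
| Pair test | $1/6$ | one mandatory task; renew $\{i,j\}$; one mandatory task |
| Count test | $1/6$ | two mandatory tasks; renew $[5]\setminus\{j\}$; two mandatory tasks |
| Outer test | $1/6$ | renew $[K]\setminus[5]$; $K-5$ mandatory tasks |

In a test, each policy first fills its free places in the set to be renewed, and afterwards uses the last tasks to return to its previous state. In a swap, the rich policy sends both optional tasks to $j$ and the poor policy declines them. Their roles are then exchanged, with $U'=V\setminus\{j\}$ and $V'=U\cup\{j\}$. This gives (R1).

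Mark the first optional task of a swap. Each move exchanges the roles with probability $\frac12$, so the rich policy in the following move is uniformly random. This gives (R4).

For (R2), let $x\notin\{1_U,1_V\}$. A violation is forced by

- the outer test, if $x$ has a free place outside $[5]$;
- the count test, if $|x|\le1$;
- the pair test at $(i,j)$, if $x_i+x_j\ge2$ for some $i\in U$ and $j\in V$.

The only remaining case is $x=1_{\{j,j'\}}$ with distinct $j,j'\in V$. With probability $\frac13$, the move is a swap at one of these, say $j$. If the learner passes it without a violation, then afterwards $|x|=1$ or $x_j+x_{j'}=2$, where now $j\in V'$ and $j'\in U'$. One of the earlier cases then applies to the next move. So (R2) holds with $c=\frac1{108}$.

For (R3), equation (5) shows that a test passed without a violation preserves $|x|$, which identifies the policy. In a swap, only $x_j$ can grow. Hence $1_U$ cannot become $1_{U'}$, and $1_V$ cannot become $1_{V'}$. Equation (5) then forces the number of optional tasks taken to be zero from $1_U$ and two from $1_V$.

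The opening and each move have at most $KB$ rounds, so Lemma 6 applies with $n$ of order $T/KB$. Each move renews any given server with conditional probability at least $\frac19$. By a union bound over servers and windows, the service is $c_0KB\log T$-regular with probability at least $1-1/T$, for a suitable $c_0$. The other inputs contribute at most one to the expected regret. ∎

**Corollary 1.** *Fix $K$, $B$, $N\ge2$, $D\ge20B$ and a graph $G$ with at least one edge. Up to factors polylogarithmic in $T$, the minimax regret is of order $T^{3/5}$ if no vertex of $G$ has two neighbors, and of order $T^{2/3}$ otherwise.*

*Proof:* Combine Theorems 1 and 3 in the first case, and Theorems 2 and 4(a) in the second. ∎

## VII. Conclusion

For HI with a routing choice, bounded drain time and inputs fixed in advance, the minimax regret exponent is determined by the graph of servers that share tasks. Within a pair of servers, the collisions that make exploration costly also merge the competing queue trajectories. Token-Hedge exploits this and attains the optimal exponent $3/5$. Once a server has two neighbors, the input can punish exploration while keeping the trajectories apart, and the exponent becomes $2/3$.

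We have not determined the exponent for exactly three or four identical servers, or the sharp dependence on $B$, $D$ and $K$. Graphs without edges, which offer no routing choice, are covered by Theorem 1 but not by our lower bounds.
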